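# Hiding in the Honest Noise: A Worker–Manager Trade-off in One-Round Adversarial Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the crowdsourcing model of Steinhardt, Valiant and Charikar, $n$ workers rate $n$ items, and only an unknown $\alpha$ fraction of the workers is reliable. A manager, who also rates a few items, must find the best $\beta$ fraction of the items up to error $\epsilon$. For fixed $\beta$, those authors used $O(1/\alpha^3\epsilon^4)$ ratings per worker and $O(\log(1/\alpha\epsilon)/\epsilon^2)$ manager ratings. They asked whether $O(\log(1/\alpha)/\alpha\epsilon^2)$ ratings per worker could be enough.

We study one-round protocols in which unreliable workers may see the reliable ratings before answering. We take $\beta$ fixed, $\alpha$ small, $\epsilon\le\alpha^{C}$ for a large constant $C$, and $n$ large. If the manager keeps the original budget and picks its items in advance, the optimal number of ratings per worker is $\Theta(1/\alpha^2\epsilon^2)$. A constant factor below this threshold, the manager needs $\epsilon^{-2-\Omega(1/\log(1/\alpha))}$ ratings. At the proposed worker load it needs $\epsilon^{-4+o(1)}$ ratings as $\alpha\to0$. For an adaptive manager, both lower bounds hold after division by $\log n$. The attack uses algebraic codes to correlate dishonest ratings with the noise in honest ones. The matching protocol is not computationally efficient.

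## 1 Introduction

If most of a crowd may be lying, can we ask less of each worker without asking more of the person who checks the result? Steinhardt, Valiant and Charikar (2016), henceforth SVC, showed that neither workload has to grow with the size of the dataset. We show that the two workloads constrain each other, and we locate the worker load at which the conflict begins.

We start with the simplest version of their model. There are $n$ workers and $n$ items with qualities in $[0,1]$. At least $\alpha n$ workers give independent, unbiased ratings, and the others are adversarial. Each worker rates at most $k$ items, and the manager makes $k_0$ noisy ratings of its own. With probability 99%, the manager must select $\beta n$ items whose average quality is within $\epsilon$ of the best possible. SVC achieved this with

$$k=O\Big(\frac1{\beta\alpha^3\epsilon^4}\Big),\qquad k_0=O\Big(\frac{\log(1/\alpha\beta\epsilon)}{\beta\epsilon^2}\Big).\tag{1}$$

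They observed that their $k_0$ is nearly optimal when $\alpha\le\beta$, and suggested that the right value of $k$ might be $\Theta\big(\log(1/\alpha)/(\min(\alpha,\beta)\epsilon^2)\big)$.

Their protocol has *one round*: all work is assigned at the start, and the guarantee holds even if the adversaries answer last, having seen the assignment and the reliable ratings. Their manager is *blind*: it picks its items without looking at any ratings. For such protocols we prove the following.

**Theorem 1.** *Fix $\beta\in(0,\frac12]$. There are $c,C>0$, depending only on $\beta$, such that the following hold for one-round protocols with a blind manager whenever $\alpha\le c$, $\epsilon\le\alpha^{17}$ and $n\ge C/\alpha^2\epsilon^2$.*

1. *Some protocol succeeds with $k\le C/\alpha^2\epsilon^2$ and $k_0\le C\log(1/\alpha)/\epsilon^2$.*
2. *Every successful protocol with $k\le c/\alpha^2\epsilon^2$ has $k_0\ge c\log(1/\alpha)\,\epsilon^{-2-c/\log(1/\alpha)}$.*
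3. *Let $K,\delta>0$, and let $\alpha$ be small enough in terms of $\beta,K,\delta$. Every successful protocol with $k\le K\log(1/\alpha)/\alpha\epsilon^2$ has $k_0\ge\epsilon^{-4+\delta}$.*

*If the manager picks its items adaptively, parts 2 and 3 hold with $k_0\log n$ in place of $k_0$.*

To compare with (1), write $\epsilon=\alpha^x$. In units of $\log(1/\alpha)/\epsilon^2$, the manager's budget in (1) is $O(x)$, while part 2 demands $\Omega(e^{cx})$. Once $x$ exceeds a constant, the optimal worker load under that budget is therefore $\Theta(1/\alpha^2\epsilon^2)$. So the worker load in (1) can be improved by a factor of order $1/\alpha\epsilon^2$ and no further. Reaching the suggested load would at least roughly square the manager's work.

An adaptive manager does not avoid this conclusion if its budget is independent of $n$, since we may apply the theorem at $n=\mathrm{poly}(1/\epsilon)$. Below the threshold, every budget of the form $\mathrm{polylog}(1/\epsilon)/\epsilon^2$ then fails once $\epsilon$ is small enough in terms of $\alpha$ and $\beta$.

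The lower bounds hold under conditions that are otherwise favorable to the manager:

- All ratings are binary, and every reliable worker has exactly the manager's rating distribution.
- The assignment may be designed in any way and may be randomized.
- The manager has unlimited computation and knows the attack.

They do require that the adversaries see the reliable ratings. We make no claim about protocols that seal ratings or control the order of submission.

Why is the manager hard to overload? It can choose among $N$ candidate solutions with $O(\log(N)/\epsilon^2)$ ratings. Adversaries who split into $1/\alpha$ rival groups therefore cost it little, and even $\mathrm{poly}(1/\alpha\epsilon)$ rival groups fit within (1). Our attack creates $\exp(\epsilon^{-\Omega(1/\log(1/\alpha))})$ overlapping groups. They disagree about the best items, and each has *exactly* the distribution of a reliable crowd.

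The plan of building one distribution with many equally valid explanations follows Steinhardt (2017), who used it for semi-random planted clique. Our main new step turns any code with suitable local structure into such a distribution for ratings. The code for part 2 adapts a construction of Mao (2026) from the study of high-dimensional expanders. The code for part 3 comes from a dimension count for polynomials.

## 2 Attack and Intuition

The groups will be indexed by the words of a code. Each rater holds a guess about a small part of the codeword, and the group of a codeword consists of the raters whose guess is correct. For a real function $\varphi$ and a set $B$, let $\bar\varphi(B)$ be the average of $\varphi$ on $B$.

**Definition 1.** A *$(q,\lambda,R)$-code* consists of a finite set $\Gamma$, a list of $R$ nonempty subsets that cover $\Gamma$ (the *views*), and a set $\mathcal F$ of functions from $\Gamma$ to a finite alphabet $\Sigma$, such that:

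- (i) on each view, the members of $\mathcal F$ have at most $q$ distinct restrictions;
- (ii) every $\varphi:\Gamma\to\mathbb R$ with mean zero satisfies $\mathbb E_B\,\bar\varphi(B)^2\le\lambda\,\mathbb E_a\varphi(a)^2$, where $B$ is a uniform view and $a$ is a uniform point;
- (iii) distinct members of $\mathcal F$ agree on at most $\frac34$ of $\Gamma$.

For each view $B$, list the restrictions as $\sigma_{B,1},\dots,\sigma_{B,q}$, with repetitions if needed. Let $\nu_B(f)$ be the first index at which $f|_B$ appears. Algorithm 1 generates everybody's ratings without deciding who is reliable. We write $\Phi$ for the standard normal distribution function and $D=|\Gamma|$.

---

**Algorithm 1.** Ratings with one explanation per codeword.

*Input:* an assignment of raters to items, a $(q,\lambda,R)$-code, a signal strength $\theta>0$, and an integer $M\ge1$ with $\theta^2\lambda MR\le1$.

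*Notation:* a *stack* is a pair $(B,t)$ with $B$ a view and $t\in[M]$. Define $P:\mathbb R^\Gamma\to\mathbb R^{MR}$ by $(P\varphi)_{B,t}=\bar\varphi(B)$. Let $\Pi$ be the orthogonal projection onto mean-zero functions.

1. Give each rater an independent uniform *type* $(B,\nu)$, with $B$ a view and $\nu\in[q]$. For $f\in\mathcal F$, let $\mathcal C_f$ be the set of raters whose type satisfies $\nu=\nu_B(f)$.
2. Call an item *crowded* if it is assigned more than $M$ raters of some one type.
3. Independently for each uncrowded item $j$, draw standard Gaussians $\xi_{a,z}$ for $a\in\Gamma$, $z\in\Sigma$, and a vector $Z\sim N(0,I-\theta^2D\,P\Pi P^\top)$, all independent. Set $h^f_j=D^{-1/2}\sum_a\xi_{a,f(a)}$. The $t$-th rater of type $(B,\nu)$ on this item reports 1 if
$$Z_{B,t}+\frac{\theta\sqrt D}{|B|}\sum_{a\in B}\xi_{a,\sigma_{B,\nu}(a)}>0,\tag{2}$$
and reports 0 otherwise.
4. Independently for each crowded item $j$, draw one standard Gaussian and use it as $h^f_j$ for every $f$. The item's raters report independent $\mathrm{Bernoulli}(\Phi(\theta h^f_j))$ values.
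5. Define the qualities according to $f$ by $r^f_j=\Phi(\theta h_j^f)$.

---

The second term of (2) lets different groups see different qualities. On its own, it would also create detectable correlations within each group. The covariance of $Z$ cancels these correlations, and the same $Z$ does so for every codeword. Raters in one stack share their entry of $Z$, but no two of them belong to the same group.

**How many raters can be hidden?** There is room for $MR\approx1/\lambda\theta^2$ stacks, each holding $q$ raters. We take $q\approx1/\alpha$ and, for fixed $\beta$, $\theta\approx\epsilon$. The attack then handles about $1/\alpha\lambda\epsilon^2$ raters per item. A code with $\lambda\approx1/q$ reaches $1/\alpha^2\epsilon^2$.

**What does this cost the manager?** The crowd's ratings carry no information about $f$, and a typical manager rating carries $O(\epsilon^2)$ nats. The manager thus needs about $\log|\mathcal F|/\epsilon^2$ ratings. We want $\log|\mathcal F|$ to be a power of $R$, even though each view admits only $q$ patterns.

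## 3 Assumptions and Approach

There are $n$ raters and $m$ items with true qualities $r^*\in[0,1]^m$. Throughout, $\alpha,\beta\in(0,\frac12]$, $\epsilon\in(0,1]$, $\beta m$ is an integer, and logarithms are natural. Let $T^*$ be a set of $\beta m$ best items. The *loss* of a set $T$ with $|T|\le\beta m$ is

$$\frac1{\beta m}\Big(\sum_{j\in T^*}r^*_j-\sum_{j\in T}r^*_j\Big).$$

The reliable raters form an unknown set $\mathcal C$ with $|\mathcal C|\ge\alpha n$.

**Assumption 1 (One round).** The protocol draws an assignment $G\subseteq[n]\times[m]$ before any rating is made. For each $(i,j)\in G$ with $i\in\mathcal C$, it receives an independent rating $\tilde A_{ij}\in[0,1]$ with mean $A^*_{ij}$. The other raters then give arbitrary ratings in $[0,1]$, knowing $G$, $r^*$ and the reliable ratings. Finally the manager rates items and outputs a set $T$. Each of its ratings of item $j$ is an independent value in $[0,1]$ with mean $r_j^*$.

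For a *blind* manager, the list of items to rate depends only on the protocol's coins, $k_0$ bounds its expected length, and we set $\Lambda=1$. An *adaptive* manager makes $k_0$ ratings, each chosen using everything seen so far, and we set $\Lambda=\log m$.

An instance is *plain* if all reliable ratings and manager ratings of item $j$ are $\mathrm{Bernoulli}(r_j^*)$. A protocol is *$\epsilon$-accurate* if, on every plain instance and against every adversary, its loss is at most $\epsilon$ with probability at least $0.99$.

**Definition 2.** A protocol has *item load* $d$ if, with probability at least $0.9$, at most $\beta m/2$ items are assigned more than $d$ raters.

By counting, any protocol that gives each rater at most $k$ items has item load $2kn/\beta m$. Our main result is stated in terms of item load.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds under Assumption 1. Let $n\ge20/\alpha$ and $m\ge1/\beta\epsilon^2$. Consider an $\epsilon$-accurate protocol with item load*
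$$d\le\rho\cdot\frac{\log(1/\beta)}{\alpha\epsilon^2}.$$

*(a) If $2\le\rho\le c/\alpha$ and $\epsilon\le\alpha^{17}$, then*
$$\Lambda k_0\ge c\log(1/\beta)\log(\rho)\,\epsilon^{-2-c/\log\rho}.$$

*(b) For all $\kappa\ge1$ and $\delta>0$ there is an $\alpha_0(\kappa,\delta)>0$ such that, if $\epsilon\le\alpha\le\alpha_0$ and $\rho\le\log^\kappa(1/\alpha)$, then*
$$\Lambda k_0\ge\epsilon^{-2-2/\kappa+\delta}.$$

Our upper bound covers the more general raters of SVC. The reliable raters are *$(L,\epsilon_0)$-monotonic* if $r_j^*-r_{j'}^*\le L(A^*_{ij}-A^*_{ij'})+\epsilon_0$ whenever $i\in\mathcal C$ and $r_j^*\ge r_{j'}^*$. Here $L>0$ and $\epsilon_0\ge0$. Plain instances are $(1,0)$-monotonic.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under Assumption 1 with $(L,\epsilon_0)$-monotonic raters. Suppose that*
$$m\ge k\ge\frac C{\epsilon^2}\Big(\frac mn\cdot\frac{\log(1/\beta)}{\alpha^2}+\frac{\log(1/\alpha)}\beta\Big),\qquad k_0\ge\frac{C\log(1/\alpha)}{\beta\epsilon^2}.$$
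*Then Algorithm 2 (Section 6) has loss at most $(L+1)\epsilon+\epsilon_0$ with probability at least $0.99$. It gives each rater at most $k$ items, has item load $kn/m$, and uses a blind manager.*

When $m\ge n$ and $\beta\ge\alpha^2$, the first term in $k$ dominates, and the item load is $O(\log(1/\beta)/\alpha^2\epsilon^2)$. This matches the largest item load covered by Theorem 2(a) up to an absolute constant.

The proof of Theorem 2 has two parts. Section 4 converts any code into a lower bound, and Section 5 supplies the codes. Section 6 gives the protocol for Theorem 3.

## 4 From Codes to Lower Bounds (Algorithm 1)

This section establishes the following reduction.

**Proposition 1.** *There is an absolute constant $c_1>0$ such that the following holds. Let $n\ge20/\alpha$ and $m\ge1/\beta\epsilon^2$. Suppose that a $(q,\lambda,R)$-code $\mathcal F$ exists with*
$$q\le\frac1{2\alpha},\qquad 0<\lambda\le1,\qquad|\mathcal F|\ge16,\qquad R\log(R/\alpha)\le\frac{c_1}{\epsilon^2}.$$
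*Then every $\epsilon$-accurate one-round protocol with item load $d\le c_1\log(1/\beta)/\alpha\lambda\epsilon^2$ satisfies*
$$\Lambda k_0\ge c_1\frac{\log(1/\beta)\log|\mathcal F|}{\epsilon^2}.$$

Since $q$ is only an upper bound in Definition 1, we may increase it. We run Algorithm 1 with

$$q=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\qquad\theta=\frac{C_0\epsilon}{\sqrt{\log(1/\beta)}},\qquad M=\Big\lfloor\frac1{\lambda R\theta^2}\Big\rfloor.\tag{3}$$

Here $C_0$ is a large absolute constant, and $c_1$ is chosen small in terms of $C_0$. The hypothesis on $R$ gives $\epsilon^2\le c_1/\log2$, so $\epsilon$ is also small in terms of $C_0$.

**Part 1: every explanation is exact.**

**Lemma 1.** *The covariance of $Z$ in Algorithm 1 is positive semidefinite. For every assignment, choice of types and $f\in\mathcal F$, we have $h^f\sim N(0,I_m)$. Given $h^f$, the ratings of the raters in $\mathcal C_f$ are independent, and those of item $j$ are $\mathrm{Bernoulli}(r_j^f)$.*

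*Proof.* Property (ii) gives $\|P\Pi\varphi\|_2^2\le(MR\lambda/D)\|\varphi\|_2^2$. Hence $\|\theta^2D\,P\Pi P^\top\|_{\rm op}\le\theta^2\lambda MR\le1$, which proves the first claim.

Items are generated independently, and the remaining claims hold by definition for crowded items. Fix an uncrowded item $j$. The vector $\zeta=(\xi_{a,f(a)})_{a\in\Gamma}$ is standard Gaussian, and

$$\zeta=D^{-1/2}h_j^f\mathbf 1+\Pi\zeta,$$

where $h_j^f\sim N(0,1)$ is independent of $\Pi\zeta$. In each stack $(B,t)$, take the left side of (2) with $\nu=\nu_B(f)$. The resulting vector is

$$Z+\theta\sqrt D\,P\zeta=\theta h_j^f\mathbf1+\big(Z+\theta\sqrt D\,P\Pi\zeta\big).$$

The term in parentheses is a centered Gaussian vector with covariance $I$, and it is independent of $h_j^f$. Distinct members of $\mathcal C_f$ occupy distinct stacks. Given $h_j^f$, they therefore report 1 independently, each with probability $\Phi(\theta h_j^f)$. ∎

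**Part 2: the explanations disagree.** By property (iii), the qualities under two codewords are imperfectly correlated on uncrowded items. Few items are crowded, which leads to the next lemma (proved in A.1).

**Lemma 2.** *Under the hypotheses of Proposition 1, run Algorithm 1 on the protocol's assignment. With probability at least $0.87$, no set of at most $\beta m$ items has loss at most $\epsilon$ under both $r^f$ and $r^g$ for any distinct $f,g\in\mathcal F$.*

**Part 3: the manager learns slowly.** Run Algorithm 1 on the protocol's assignment, and let $W$ collect the protocol's coins, the types, and all other randomness of Algorithm 1. Draw $F$ uniformly from $\mathcal F$, independently of $W$. Answer each manager query $j$ with a fresh $\mathrm{Bernoulli}(r_j^F)$ value, and let $Y$ be the sequence of answers. The following is proved in A.2.

**Lemma 3.** $I(F;W,Y)\le6\theta^2\Lambda k_0$.

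*Proof of Proposition 1.* We first check that this experiment is a mixture of legal runs. By Lemma 1, $h^F$ is standard Gaussian given the protocol's coins, the types and $F$. So the triple consisting of the types, $F$ and $h^F$ is independent of the coins. Condition on this triple, and put $\mathcal C=\mathcal C_F$ and $r^*=r^F$. By Lemma 1, the reliable ratings are those of a plain instance. The adversaries can sample all other ratings from their conditional law given $G$ and the reliable ratings, as Assumption 1 allows.

The size of $\mathcal C_F$ is binomial with mean at least $2\alpha n\ge40$. It falls below $\alpha n$ with probability at most $e^{-5}<0.01$. The protocol's output therefore has loss at most $\epsilon$ under $r^F$ with probability at least $0.98$.

The output and all the vectors $r^f$ are functions of $(W,Y)$. Estimate $F$ by any codeword under which the output has loss at most $\epsilon$. By Lemma 2, this estimate is correct with probability at least $0.85$. Fano's inequality gives

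$$I(F;W,Y)\ge0.85\log|\mathcal F|-\log2\ge0.6\log|\mathcal F|.$$

Lemma 3 and the value of $\theta$ in (3) complete the proof. ∎

## 5 Building the Codes

We use two families. The first has $\lambda=O(1/q)$, as needed to reach the threshold.

**Proposition 2.** *For every power of two $Q\ge128$ and every integer $w\ge1$, there is a $(2Q,\,19/Q,\,R)$-code with $R\le Q^{17w}$ and $\log|\mathcal F|\ge2^{w+1}\log Q$.*

The second allows more patterns per view and has many more codewords.

**Proposition 3.** *For every prime $p\ge24$ and all integers $v\ge1$ and $1\le\ell\le p/2$, there is a $(p^\ell,\,6/p,\,vp^{v+1})$-code with $\log|\mathcal F|\ge\big(\ell/(16\log p)\big)^v$.*

In both families the views are lines in a vector space, and codewords have low degree along these lines. This gives property (i). The other two properties follow from a standard lemma, proved in A.3. It combines the sampling property of lines in small-bias directions (Ben-Sasson et al., 2003) with the distance argument for expander codes (Sipser and Spielman, 1996).

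**Lemma 4.** *Let $U_1,\dots,U_s$ be subgroups of equal size in a finite abelian group $\Gamma$, and let the views be all cosets of each $U_i$. Suppose that every nontrivial character of $\Gamma$ is trivial on at most $\lambda s$ of the $U_i$, where $\lambda\le\frac14$. Let $\mathcal F$ be a linear space of functions from $\Gamma$ to a finite field. Suppose that every nonzero restriction of a member of $\mathcal F$ to a view is nonzero on at least half of that view. Then properties (ii) and (iii) hold.*

The difficulty is to show that $\mathcal F$ is large, since the local constraints far outnumber the points of $\Gamma$.

For Proposition 2 we use Mao's idea: determinants are affine along rank-one directions, and the points of an algebraic curve supply many such directions in a space of small dimension. Over $\mathbb F_{Q^2}$, full lines give $\lambda=O(1/Q)$ with about $Q^2$ patterns per view. This would only reach worker load $1/\alpha^{3/2}\epsilon^2$. We instead take lines over the subfield $\mathbb F_Q$, which reduces the number of patterns to $2Q$ and keeps $\lambda=O(1/Q)$. We also need every size $w$, so A.4 gives the whole construction.

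For Proposition 3 we count constraints with weights that depend on polynomial degree, in the manner of Golod and Shafarevich (1964) and Fröberg (1985). See A.5. Theorem 2 follows from the three propositions by a choice of parameters, given in A.6.

## 6 Matching the Threshold (Algorithm 2)

Above the threshold, the crowd can reduce the problem to $O(1/\alpha)$ candidates. Monotonic raters need not share a scale, so we use only each rater's comparisons between sets.

Let $\mathcal T$ be the family of all sets of $\beta m$ items. Write $\tilde A_i(T)=\sum_{j\in T}\tilde A_{ij}$, counting unassigned items as zero. A *shortlist* is a tuple $(T_1,\dots,T_J)\in\mathcal T^J$. Rater $i$ *prefers* $T$ to the shortlist if $\tilde A_i(T)>\max_t\tilde A_i(T_t)$. The next lemma is a form of the stable lottery theorem of Cheng et al. (2019).

**Lemma 5.** *For any ratings and any $J\ge1$, there is a distribution over shortlists such that, for every $T\in\mathcal T$, the expected number of raters who prefer $T$ to the shortlist is at most $n/(J+1)$.*

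*Proof.* Given any distribution on $\mathcal T$, draw $T,T_1,\dots,T_J$ independently from it. By symmetry, each rater scores $T$ strictly highest with probability at most $1/(J+1)$. The minimax theorem for finite games gives the claim. ∎

---

**Algorithm 2.** Selection from a shortlist.

1. Assign each rater to each item independently with probability $k/2m$. Cancel all assignments of any rater who receives more than $k$ items. Collect the ratings.
2. Draw a shortlist from the distribution in Lemma 5, with $J=\lceil600/\alpha\rceil$.
3. Have the manager rate $k_0$ independent uniformly random items. Output the shortlisted set with the largest total of manager ratings.

---

If every shortlisted set is poor, then half of the reliable raters prefer $T^*$ to the shortlist, and Lemma 5 makes this unlikely. For this argument, each poor set may mislead only about $\alpha n/J\approx\alpha^2n$ reliable raters. That requirement is the source of the factor $1/\alpha^2$. The proof is in A.7.

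## 7 Open Directions and Related Work

**Future directions.** We have located the threshold, but we have not determined the manager's cost below it. Proposition 1 would raise the exponent in Theorem 2(a) toward 4 if, for fixed $q$, there were codes with $\lambda=O(1/q)$ and $\log|\mathcal F|=R^{1-o(1)}$. We do not know whether such codes exist.

Our bounds for adaptive managers become weak when $m$ is exponentially large in $1/\epsilon$. Such a manager might exploit rare items on which the explanations differ sharply, and it would be interesting to know whether this really helps. We have also not tried to make Algorithm 2 efficient.

**Related work.** The model, the monotonicity condition and the question addressed here are due to SVC. Charikar et al. (2017) developed list-decodable and semi-verified learning more generally. Meister and Valiant (2018) obtain very small worker loads when the number of raters is polynomially larger than the number of items.

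The closest earlier lower bound is that of Steinhardt (2017). It uses lines in a finite plane to create overlapping cliques, and its adversary samples from the conditional law of a null distribution, as ours does. That construction has polynomially many explanations, whereas exceeding the budget in (1) takes superpolynomially many. Steinhardt et al. (2018) obtain an upper bound with a $1/\alpha^2$ dependence for a semi-random block model, by controlling sets of about $\alpha^2n$ good vertices. Our analysis of Algorithm 2 uses the same counting idea, with stable lotteries handling the differences between reliable raters.

In Gaussian mean estimation, Diakonikolas et al. (2018) limit the accuracy attainable with short lists, and Chen et al. (2025) show that longer lists give better accuracy. Canonne et al. (2023) show that outliers chosen after seeing the inliers make robust mean testing harder than oblivious outliers do. Our attack relies on the same ability.

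## References

- S. Ballet. Low increasing tower of algebraic function fields and bilinear complexity of multiplication in any extension of $\mathbb F_q$. *Finite Fields and Their Applications*, 2003.
- E. Ben-Sasson, M. Sudan, S. Vadhan, and A. Wigderson. Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. *STOC*, 2003.
- C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.
- M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- Z. Chen, S. Compton, D. Kane, and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.
- Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *EC*, 2019.
- I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
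- R. Fröberg. An inequality for Hilbert series of graded algebras. *Mathematica Scandinavica*, 1985.
- A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 1996.
- E. Golod and I. Shafarevich. On the class field tower. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1964.
- S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937, 2026.
- M. Meister and G. Valiant. A data prism: semi-verified learning in the small-alpha regime. *COLT*, 2018.
- M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.
- J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120, 2017.
- J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
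- J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: adversarial crowdsourcing and peer prediction. arXiv:1606.05374, 2016.

## A Deferred Proofs

We often use the following form of the Chernoff bound. If $X$ is a sum of independent indicators with $\mathbb EX\le\mu$, then for every real $x>\mu$,

$$\Pr[X\ge x]\le(e\mu/x)^x.\tag{4}$$

### A.1 The Explanations Disagree (Proof of Lemma 2)

**Few items are crowded.** By (3) and the hypotheses,

$$\frac1{\lambda R\theta^2}\ge\frac{\log(1/\beta)\log(R/\alpha)}{C_0^2c_1}.$$

Both logarithms are at least $\log2$. For small $c_1$, it follows that $M\ge1/(2\lambda R\theta^2)$ and $M\ge\log_2(100qR/\beta)$.

Consider an item with at most $d$ raters. Since $q\ge1/4\alpha$, the expected number of its raters with a given type is at most

$$\frac{4\alpha d}R\le\frac{4c_1C_0^2}{\lambda R\theta^2}\le\frac M6.$$

By (4) and a union bound over types, the item is crowded with probability at most $qR\,2^{-M}\le\beta/100$. By Markov's inequality, more than $\beta m/2$ such items are crowded with probability at most $0.02$. Together with Definition 2, this shows that the set $H$ of crowded items has $|H|\le\beta m$ with probability at least $0.88$. Condition on an assignment and types for which this holds.

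**A sufficient condition.** For $x\in\mathbb R^m$, let $\tau(x)$ be the average of its $\beta m$ largest coordinates. The function $\tau$ is monotone, subadditive, positively homogeneous, and $(\beta m)^{-1/2}$-Lipschitz in $\ell_2$. It also satisfies $\tau(x+t\mathbf 1)=\tau(x)+t$. For distinct $f,g\in\mathcal F$, put

$$\Delta_{fg}=\frac{\tau(r^f)+\tau(r^g)}2-\tau\Big(\frac{r^f+r^g}2\Big).$$

Suppose a set has loss at most $\epsilon$ under both $r^f$ and $r^g$. Enlarging it to $\beta m$ items and averaging the two losses shows that $\Delta_{fg}\le\epsilon$. It therefore suffices to prove that, with probability at least $0.99$, every $\Delta_{fg}$ exceeds $\epsilon$.

**The expected gap.** Let $u\sim N(0,I_m)$ and $\mu=\mathbb E\tau(u)$. Choose $\beta m$ disjoint blocks of $\lfloor1/\beta\rfloor\ge2$ coordinates and take the maximum in each. This gives

$$\mu\ge1/\sqrt\pi\qquad\text{and}\qquad\mu=\Omega\big(\sqrt{\log(1/\beta)}\big).$$

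For $j\notin H$, the correlation of $h_j^f$ and $h_j^g$ is the fraction of $\Gamma$ on which $f$ and $g$ agree, which is at most $\frac34$. Thus $(h^f+h^g)/2$ has the law of $su+(1-s)u_H$ for some $0\le s\le\sqrt{7/8}$, where $u_H$ is $u$ with the coordinates outside $H$ set to zero. Bounding each coordinate by its positive part,

$$\mathbb E\tau(u_H)\le\frac{|H|}{\beta m}\cdot\frac1{\sqrt{2\pi}}\le\frac\mu{\sqrt2}.$$

Subadditivity now gives

$$\mu-\mathbb E\tau\Big(\frac{h^f+h^g}2\Big)\ge\big(1-\sqrt{7/8}\big)\big(1-1/\sqrt2\big)\mu\ge\frac\mu{60}.$$

To pass from $h^f$ to $r^f$, we use $|\Phi(z)-\frac12-z/\sqrt{2\pi}|\le|z|^3$. With $t=2\sqrt{\log(1/\beta)}$ and cubes taken coordinatewise,

$$\mathbb E\tau(|u|^3)\le t^3+\beta^{-1}\mathbb E\big[|u_1|^3\mathbf 1_{|u_1|>t}\big]\le t^3+\mathbb E\big[|u_1|^3e^{u_1^2/4}\big]=O\big(\log^{3/2}(1/\beta)\big).$$

Consequently,

$$\mathbb E\Delta_{fg}\ge\frac{\theta\mu}{60\sqrt{2\pi}}-2\theta^3\,\mathbb E\tau(|u|^3)\ge\Omega(C_0\epsilon)-O(C_0^3\epsilon^3).$$

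This is at least $2\epsilon$ if we first take $C_0$ large and then take $c_1$ small.

**Concentration.** We can write $h^f$ and $h^g$ as images of one standard Gaussian vector under linear maps of operator norm one. As a function of that vector, $\Delta_{fg}$ is Lipschitz with constant $2\theta/\sqrt{2\pi\beta m}\le\theta/\sqrt{\beta m}$. Gaussian concentration and $\beta m\ge1/\epsilon^2$ give

$$\Pr[\Delta_{fg}\le\epsilon]\le\exp\Big(-\frac{\epsilon^2\beta m}{2\theta^2}\Big)\le\exp\Big(-\frac{\log2}{2C_0^2\epsilon^2}\Big).$$

The views cover $\Gamma$, so $\log|\mathcal F|\le R\log q\le c_1/\epsilon^2$. For small $c_1$, a union bound over all pairs gives failure probability at most $0.01$. ∎

### A.2 Information in the Manager's Ratings (Proof of Lemma 3)

Since $F$ is independent of $W$, we have $I(F;W,Y)=I(F;Y\mid W)$. This is at most the expected KL divergence between the law of $Y$ given $(F,W)$ and the law of independent fair coins. For one rating,

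$$\mathrm{KL}\big(\mathrm{Bernoulli}(\Phi(\theta h))\,\big\|\,\mathrm{Bernoulli}(\tfrac12)\big)\le4\big(\Phi(\theta h)-\tfrac12\big)^2\le\theta^2h^2.$$

If the manager rates items $j_1,j_2,\dots$, the chain rule gives

$$I(F;Y\mid W)\le\theta^2\,\mathbb E\sum_t(h^F_{j_t})^2.$$

By Lemma 1, $h^F$ is standard Gaussian and independent of the protocol's coins. For a blind manager, the expectation is therefore at most $k_0$. For an adaptive manager, it is at most $k_0\,\mathbb E\max_j(h_j^F)^2$. Since $\mathbb E\exp((h_j^F)^2/4)=\sqrt2$, Jensen's inequality gives $\mathbb E\max_j(h_j^F)^2\le4\log(\sqrt2m)\le6\log m$. ∎

### A.3 Cosets as Views (Proof of Lemma 4)

Averaging over the cosets of $U_i$ is the orthogonal projection onto the span of the characters that are trivial on $U_i$. By Parseval's identity, every real $\varphi$ satisfies

$$\mathbb E_B\,\bar\varphi(B)^2\le(\mathbb E\varphi)^2+\lambda\operatorname{Var}\varphi.$$

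This proves (ii). Now let $\varphi$ be the indicator of the support of a nonzero codeword, and let $t=\mathbb E\varphi>0$. Each $\bar\varphi(B)$ is either zero or at least $\frac12$, so

$$t/2\le\mathbb E_B\,\bar\varphi(B)^2\le t^2+\lambda t.$$

Hence $t\ge\frac12-\lambda\ge\frac14$. Applying this to the difference of two codewords proves (iii). ∎

### A.4 Codes from Determinants (Proof of Proposition 2)

Let $E=\mathbb F_{Q^2}$, and let $\operatorname{Tr}$ be the trace from $E$ to $\mathbb F_2$. We use the following result.

**Theorem 4 (Garcia and Stichtenoth, 1996).** *There are function fields $K_1\subset K_2\subset\cdots$ with full constant field $E$ such that $K_1$ is rational, each $K_{r+1}/K_r$ is Galois of degree $Q$, and $K_r$ has genus less than $Q^r$ and at least $(Q-1)Q^r$ rational places.*

**A curve of the right size.** Let $b$ be the power of two with $b\le w<2b$. We claim that some function field over $E$ has genus at most $b$ and at least $(Q-1)b$ rational places. We use intermediate fields of the tower, as in Ballet (2003).

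If $b\le Q$, take $K_1$. Otherwise choose $r$ with $Q^{r-1}<b\le Q^r$. The Galois group of $K_r/K_{r-1}$ is a 2-group, so it has a subgroup of order $\iota=Q^r/b$. Take its fixed field, and let $g$ be the genus of that field. Rational places of $K_r$ restrict to rational places, at most $\iota$ to each, so the fixed field has at least $(Q-1)b$ of them. The Hurwitz formula gives $\iota(g-1)<Q^r$, so $g\le b$. This proves the claim.

Since $(Q-1)w/2-1\ge Qw/3$, we can fix a rational place $O$ and a set $\mathcal P$ of $\lceil Qw/3\rceil$ other rational places. Let $\mathcal L(s)$ be the space of functions whose only possible pole is at $O$, with order at most $s$. By Riemann–Roch, $s+1-w\le\dim\mathcal L(s)\le s+1$. Because $O$ is rational, $\mathcal L(s)$ has a basis with distinct pole orders.

**Points and views.** Let $\Gamma$ be the dual of the $E$-vector space $\mathcal L(6w)$, so that $|\Gamma|\le Q^{12w+2}$. For $\mathfrak p\in\mathcal P$, let $e_{\mathfrak p}\in\Gamma$ be evaluation at $\mathfrak p$. It is nonzero because $1\in\mathcal L(6w)$. The views are the cosets of the subgroups

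$$U_{\mathfrak p,\omega}=\mathbb F_Q\cdot\omega e_{\mathfrak p},\qquad\mathfrak p\in\mathcal P,\quad\omega\in E\setminus\{0\},$$

listed with multiplicity. Their number satisfies $R\le Qw\cdot Q^2\cdot Q^{12w+1}\le Q^{17w}$.

Each nontrivial character of $\Gamma$ has the form $x\mapsto(-1)^{\operatorname{Tr}x(y)}$ for a nonzero $y\in\mathcal L(6w)$. It is trivial on $U_{\mathfrak p,\omega}$ exactly when $\operatorname{Tr}_{E/\mathbb F_Q}(\omega\,y(\mathfrak p))=0$. The function $y$ has at most $6w$ zeros, which is at most an $18/Q$ fraction of $\mathcal P$. When $y(\mathfrak p)\ne0$, the condition holds for a $(Q-1)/(Q^2-1)<1/Q$ fraction of the $\omega$. The character condition of Lemma 4 thus holds with $\lambda=19/Q\le\frac14$.

**Codewords.** Choose $u_1,\dots,u_{2w}\in\mathcal L(3w)$ with pole orders $o_1<\dots<o_{2w}$. For $x\in\Gamma$, form the $w\times2w$ matrix

$$X(x)=\big(x(u_iu_j)\big)_{i\le w,\;j\le2w}.$$

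Let $\mathcal F$ consist of the functions $\operatorname{Tr}\circ\,\psi$, where $\psi$ is an $E$-linear combination of the $w\times w$ minors of $X(x)$.

The matrix $X(e_{\mathfrak p})=(u_i(\mathfrak p)u_j(\mathfrak p))$ has rank at most one. Hence $\psi(x+ze_{\mathfrak p})$ is an affine function of $z\in E$. The restriction of a codeword to a view is then an $\mathbb F_2$-affine function on $\mathbb F_Q$. There are $2Q$ such functions, and each nonzero one is nonzero on at least half the points. This gives (i), and Lemma 4 gives (ii) and (iii).

**Counting codewords.** Take a basis $(y_s)$ of $\mathcal L(6w)$ indexed by pole order, and use the coordinates $x_s=x(y_s)$. The $(i,j)$ entry of $X(x)$ is a nonzero multiple of $x_{o_i+o_j}$ plus a combination of variables of lower index. Order monomials lexicographically, giving priority to variables of higher index.

In the minor with columns $j_1<\dots<j_w$, the variable of highest index occurs only in the bottom right entry. By induction on the size of the minor, its leading monomial is

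$$\prod_{i=1}^wx_{o_i+o_{j_i}}.$$

These indices increase strictly with $i$. The monomial is therefore squarefree and determines $j_1,\dots,j_w$. So every nontrivial combination $\psi$ of the minors has a squarefree leading monomial of degree $w$. Reduction modulo the polynomials $x_s^{|E|}-x_s$ never increases a monomial, so it preserves this leading term. Thus $\psi$ is a nonconstant function on $\Gamma$.

The $e_{\mathfrak p}$ span $\Gamma$, because no nonzero $y\in\mathcal L(6w)$ vanishes on all of $\mathcal P$. Hence $\psi$ is nonconstant on some line $x+Ee_{\mathfrak p}$. Being affine on that line, it takes every value in $E$, so $\operatorname{Tr}\circ\,\psi\ne0$. Distinct combinations of minors therefore give distinct codewords, and

$$\log|\mathcal F|=\binom{2w}w\log(Q^2)\ge2^{w+1}\log Q.\qquad∎$$

### A.5 Codes from Counting (Proof of Proposition 3)

Let $\Gamma=\mathbb F_p^v$ and $s=vp^2$. Draw nonzero directions $u_1,\dots,u_s$ independently and uniformly. A fixed nonzero linear form vanishes on each with probability less than $1/p$. By (4), it vanishes on at least $6s/p$ of them with probability at most $2^{-6vp}<p^{-v}$. We can therefore fix directions for which this happens for no nonzero form. The views are all lines in these directions, so $R=sp^{v-1}=vp^{v+1}$.

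Write $\partial_uf(a)=f(a+u)-f(a)$, and define

$$\mathcal F=\{f:\Gamma\to\mathbb F_p\;:\;\partial_{u_i}^\ell f=0\text{ for all }i\}.$$

By Newton's interpolation formula, each codeword is a polynomial of degree less than $\ell$ on every view. There are $p^\ell$ such polynomials, and a nonzero one has fewer than $p/2$ roots. This gives (i), and Lemma 4 gives (ii) and (iii) with $\lambda=6/p$.

It remains to bound $\dim\mathcal F$. Represent functions on $\Gamma$ by polynomials of degree less than $p$ in each variable. For a translation-invariant space $V$ of functions, let $V_j$ be its subspace of total degree at most $j$, with $V_j=0$ for $j<0$. For $0<x<1$, put

$$H_V(x)=(1-x)\sum_{j\ge0}(\dim V_j)\,x^j.$$

Then $H_V(x)\le\dim V$. For the space of all functions, $H_V(x)=(1+x+\dots+x^{p-1})^v$.

The operator $\partial_u^\ell$ maps $V_j$ into $V_{j-\ell}$. Its kernel $V'$ in $V$ is again translation-invariant, and $\dim V'_j\ge\dim V_j-\dim V_{j-\ell}$. Summing over $j$ gives $H_{V'}(x)\ge(1-x^\ell)H_V(x)$. Imposing the $s$ constraints one at a time yields

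$$\dim\mathcal F\ge(1+x+\dots+x^{p-1})^v\,(1-x^\ell)^{vp^2}.$$

Take $x=p^{-2/\ell}$. Then $(1-x^\ell)^{p^2}\ge\frac14$. Also $1-x\le2\log(p)/\ell$, so

$$1+x+\dots+x^{p-1}\ge\frac{1-x^\ell}{1-x}\ge\frac\ell{4\log p}.$$

Thus $\log|\mathcal F|\ge\dim\mathcal F\ge(\ell/(16\log p))^v$. ∎

### A.6 Proof of Theorem 2

Let $C_1=\max(128,19/c_1)$. The item load hypothesis of Proposition 1 holds whenever $\lambda\le c_1/\rho$.

**Part (a).** Choose a power of two $Q$ with $C_1\rho\le Q<2C_1\rho$. Then $19/Q\le c_1/\rho$, and $2Q\le1/2\alpha$ if $c$ is small. Put

$$w=\Big\lfloor\frac{\log(1/\epsilon)}{17\log Q}\Big\rfloor.$$

Since $\epsilon\le\alpha^{17}\le Q^{-17}$, we have $w\ge1$. The code from Proposition 2 has $|\mathcal F|\ge16$ and $R\le1/\epsilon$. Hence

$$R\log(R/\alpha)\le\frac{2\log(1/\epsilon)}\epsilon\le\frac{c_1}{\epsilon^2},$$

where the last step uses $\epsilon\le\alpha\le c/2$. Finally, $\log Q=O(\log\rho)$, so for small $c$,

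$$\log|\mathcal F|\ge2^{w+1}\log Q\ge\epsilon^{-\log2/(17\log Q)}\log Q\ge\epsilon^{-c/\log\rho}\log\rho.$$

Proposition 1 gives the claim.

**Part (b).** We may assume $\delta<1/\kappa$. Put $b=\log(1/\alpha)$. Below, $o(1)$ refers to $\alpha\to0$, uniformly over $\epsilon\le\alpha$.

Choose a prime $p\in[C_1b^\kappa,2C_1b^\kappa]$, and let $\ell=\lfloor\log(1/2\alpha)/\log p\rfloor$. For small $\alpha$ we have $1\le\ell\le b\le p/2$, $p^\ell\le1/2\alpha$ and $6/p\le c_1/\rho$. Moreover,

$$\frac\ell{16\log p}=b^{1-o(1)}=p^{1/\kappa-o(1)}.$$

Let $v$ be the largest integer with $p^v\le\epsilon^{-2+\delta/2}$. Both $p$ and $v$ are $\epsilon^{-o(1)}$, and $v\ge1$. The code from Proposition 3 therefore satisfies

$$R\log(R/\alpha)\le\epsilon^{-2+\delta/2-o(1)},\qquad\log|\mathcal F|\ge\epsilon^{-(2-\delta/2)/\kappa+o(1)}.$$

For small $\alpha$, Proposition 1 applies. It gives $\Lambda k_0\ge\epsilon^{-2-2/\kappa+\delta/2+o(1)}\ge\epsilon^{-2-2/\kappa+\delta}$. ∎

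### A.7 Correctness of Algorithm 2 (Proof of Theorem 3)

Call $T\in\mathcal T$ *poor* if its loss exceeds $L\epsilon+\epsilon_0$. Say that $T$ *misleads* rater $i$ if $\tilde A_i(T)\ge\tilde A_i(T^*)$.

**One rater.** Fix a poor set $T$ and a reliable rater $i$. Match the items of $T^*\setminus T$ with those of $T\setminus T^*$, and sum the monotonicity inequality over the pairs. This gives

$$\sum_{j\in T^*}A^*_{ij}-\sum_{j\in T}A^*_{ij}>\epsilon\beta m.$$

Without the cancellation in step 1, $\tilde A_i(T^*)-\tilde A_i(T)$ is a sum of independent terms, each lying in an interval of length one. Its mean exceeds $\epsilon\beta k/2$ and its variance is at most $\beta k$. By Bernstein's inequality, it is nonpositive with probability at most $e^{-\epsilon^2\beta k/10}$. Cancellation has probability at most $e^{-k/6}$. So $T$ misleads $i$ with probability at most $p_0=2e^{-\epsilon^2\beta k/10}$, independently across reliable raters.

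**All poor sets.** Fix $N=\lceil\alpha n\rceil$ reliable raters, and let $x=N/2J=\Omega(\alpha^2n)$. The second term in the bound on $k$ ensures that $2eJp_0\le e^{-\epsilon^2\beta k/20}$. By (4), a given poor set misleads at least $x$ of these raters with probability at most

$$(2eJp_0)^x\le\exp\big(-\Omega(\alpha^2\epsilon^2\beta kn)\big).$$

There are at most $(e/\beta)^{\beta m}$ poor sets. By the first term in the bound on $k$, with probability at least $1-1/300$ every poor set misleads fewer than $x$ of the $N$ raters. This event does not involve the adversaries' ratings.

**The shortlist.** Condition on any full set of ratings for which that event holds. If all $J$ shortlisted sets are poor, then at least $N-Jx\ge\alpha n/2$ raters prefer $T^*$ to the shortlist. By Lemma 5 and Markov's inequality, this has probability at most $2/\alpha J\le1/300$.

**The manager.** For a fixed shortlisted set $T$, the total of the manager's ratings in $T$ has mean $\frac{k_0}m\sum_{j\in T}r_j^*$ and variance at most $\beta k_0$. By Bernstein's inequality, it differs from its mean by more than $\epsilon\beta k_0/2$ with probability at most $2e^{-\epsilon^2\beta k_0/10}\le1/(300J)$. If no shortlisted set has such a deviation, the output's loss is within $\epsilon$ of the smallest loss on the shortlist. The three failure probabilities sum to at most $0.01$.

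**Item load.** An item receives more than $kn/m$ raters with probability at most $e^{-kn/6m}\le\beta/20$. Markov's inequality then verifies Definition 2 with $d=kn/m$. ∎

### A.8 Proof of Theorem 1

Part 1 is Theorem 3 with $m=n$, $(L,\epsilon_0)=(1,0)$, and $\epsilon/2$ in place of $\epsilon$.

For parts 2 and 3, a successful protocol is $\epsilon$-accurate and has item load $2k/\beta$. The assumption on $n$ implies the size conditions of Theorem 2. Part 2 follows from Theorem 2(a) with $\rho$ at its largest allowed value.

In part 3, the item load corresponds to $\rho=O_{\beta,K}(\log(1/\alpha))$. Choose $\kappa>1$ with $2/\kappa\ge2-\delta/2$. For small $\alpha$ we have $\rho\le\log^\kappa(1/\alpha)$. Theorem 2(b), with $\delta/2$ in place of $\delta$, then gives $\Lambda k_0\ge\epsilon^{-4+\delta}$. ∎
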